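# Infinity is more than three: infinite clusters simulate every simple cyclic causal model

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cluster-DAG describes an acyclic causal model through groups of variables. When the groups are finite, d-separation and the do-calculus remain valid even if the graph of groups has cycles. In models with true feedback, these tools can fail. We show that this distinction disappears once clusters may be countably infinite, with dependence inside a cluster left unrestricted. Every simple (that is, uniquely solvable) cyclic structural causal model is reproduced, up to independent noise, by the clusters of a stationary acyclic time series with continuous values. The series has a unique solution under every cluster intervention, and it reproduces the cyclic model under intervention at almost every value of each cluster. Two complete criteria follow for uniquely solvable acyclic models with countable clusters. The valid independencies are exactly the σ-separations. Under positivity, a polynomial-time graphical test decides whether a cluster-level effect is identifiable. Both criteria remain complete for non-stationary networks of binary variables with finitely many parents.

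## 1 Introduction

Predicting the effect of an intervention from observational data requires causal assumptions, usually given as an acyclic graph (Pearl, 2009). In large systems, such knowledge often concerns only groups of variables. Cluster-DAGs (C-DAGs) formalize this situation (Anand et al., 2023).

We build on Yvernes et al. (2025), who allow any partition of a finite acyclic graph, so that the C-DAG may contain cycles. They obtain a sound and atomically complete calculus. Their theorem "Infinity is at most three" shows that its rules do not change when larger clusters are reduced to three variables. They leave global completeness open. Ferreira and Assaad (2025b) study the case of unknown finite sizes.

A second theory treats cycles as true feedback. There, d-separation can fail (Spirtes, 1995), and one uses the weaker σ-separation instead (Forré and Mooij, 2017, 2019; Bongers et al., 2021; Ferreira and Assaad, 2025c). The same cyclic graph thus supports more conclusions when its cycles are believed to come from clustering.

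The usual reason for this belief is that causes precede their effects. However, a cluster that collects the history of a stationary process is infinite. Ferreira and Assaad (2025a) justify d-separation for time series recorded from their first time step, and point out this limitation. Markov properties for series without a first step have been obtained under conditional mixing and positivity (Eichler, 2012), or for particular families (Bhattacharya et al., 2025). Boeken and Mooij (2026) obtain d-separation for a class of stochastic differential equations with additive noise.

This paper asks what acyclicity implies at the cluster level when finiteness is not assumed. We show that uniquely solvable acyclic models can then imitate all uniquely solvable feedback models.

Cyclic equations have long been read as equilibria of acyclic dynamics (Strotz and Wold, 1960; Fisher, 1970; Rubenstein et al., 2017). That reading needs stability, and it discards the approach to equilibrium, which carries further information. Our construction needs no stability and discards no variable. The clusters solve the cyclic equations by exchanging encrypted messages, whose keys were exchanged in the same way one step earlier. The main difficulty is to keep this infinite regress secret while forcing it to have only one solution.

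Our contributions are the following.

1. We simulate every simple cyclic model, up to independent noise, by a uniquely solvable acyclic time series with no new edges between clusters (Theorem 1 and Corollary 1).
2. We show that σ-separation is sound and complete for uniquely solvable acyclic models with countable clusters (Theorem 2).
3. For these models, under positivity, we give a necessary and sufficient criterion for identifying a cluster-level effect (Theorem 3).
4. We show that binary variables suffice for both completeness results if stationarity is dropped (Theorem 4).

Section 2 sets up the notation. Section 3 presents the construction and the two criteria, and Section 4 treats binary variables. Section 5 discusses the scope of the results and Section 6 concludes. The proofs are in the Technical Appendices.

## 2 Preliminaries

All value spaces are nonempty standard Borel spaces, and all maps are measurable.

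**Graphs.** Let $\mathcal G^C$ be a graph on $n$ nodes with directed and bidirected edges, possibly with cycles. We omit self-loops, because we do not restrict dependence inside a cluster. For a set $K$ of nodes, $\mathrm{Pa}(K)$ is the set of its parents outside $K$.

A *loop* is a nonempty set of nodes that induces a strongly connected subgraph. In particular, singletons are loops. The maximal loops are the *components*, and $\mathrm{Sc}(v)$ is the component of $v$. The *districts* of a graph are the connected components of its bidirected part.

The *acyclification* $\mathcal G^a$ is the acyclic directed mixed graph (ADMG) on the same nodes with the following edges:

- $u\to v$ if $u\in\mathrm{Pa}(\mathrm{Sc}(v))$;
- $u\leftrightarrow v$, for $u\ne v$, if $\mathrm{Sc}(u)$ and $\mathrm{Sc}(v)$ are equal or are joined by a bidirected edge.

The σ-separations of $\mathcal G^C$ are exactly the d-separations of $\mathcal G^a$ (Forré and Mooij, 2017; Bongers et al., 2021). We take this as their definition.

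**Structural Causal Models.** A structural causal model (SCM) on $\mathcal G^C$ has a finite tuple $U$ of independent exogenous variables. Each is attached to one node, or to nodes that are pairwise joined by bidirected edges. We write $U_K$ for those attached to some node of $K$. Each node has an equation $x_v=f_v(x_v,x_{\mathrm{Pa}(v)},U_v)$.

The SCM is *simple* if every set $S$ of nodes has a solution map $g_S$ in the following sense (Bongers et al., 2021). For almost every $U$ and all $x$, the equations of $S$ hold if and only if $x_S=g_S(x_{\mathrm{Pa}(S)},U_S)$.

**Cluster-DAGs.** We now let the nodes of $\mathcal G^C$ stand for countable sets of micro-variables.

**Definition 1 (Cluster model).** A *cluster model* on $\mathcal G^C$ has countably many micro-variables, partitioned into clusters indexed by the nodes, and countably many independent exogenous variables. Each micro-variable has a structural equation with finitely many arguments. The induced graph has no directed cycle, and each of its edges between distinct clusters corresponds to an edge of $\mathcal G^C$.

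Grouping the equations by cluster, and the exogenous variables by the clusters they enter, gives an SCM on $\mathcal G^C$. The cluster model is *well-posed* if this SCM is simple.

Thus well-posedness asks for a unique solution under every intervention on whole clusters. It is automatic for finite clusters. For a set $\mathcal X$ of clusters, $\mathcal X^m$ denotes its micro-variables.

## 3 Feedback from Infinite Clusters

We first define a class of models that contains the simple SCMs. We then simulate each of them by a cluster model, and deduce the two criteria.

### 3.1 Loop models

**Definition 2 (Loop model).** A *loop model* on $\mathcal G^C$ consists of exogenous variables $U$ as in an SCM, a value space for each node, and a map $x_K=g_K(x_{\mathrm{Pa}(K)},U_K)$ for each loop $K$.

Its solution $V^x(U)$ under $do(\mathcal I=x)$ is obtained by fixing $\mathcal I$ at $x$ and applying the maps $g_K$ to the components of $\mathcal G^C\setminus\mathcal I$ in topological order. We write $V(U)$ when $\mathcal I$ is empty.

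These are the modular models of Forré and Mooij (2017, 2019), without their consistency conditions between a loop and its subloops. The solution maps of a simple SCM form a loop model that almost surely has the same solution under every intervention.

We use two time ranges. In the *stationary* case, $\mathbb T=\mathbb T_0=\mathbb Z$. In the *one-shot* case, $\mathbb T=\{t\in\mathbb Z:t\le0\}$ and $\mathbb T_0=\{0\}$.

**Theorem 1 (Simulation).** *Take a loop model on $\mathcal G^C$ and either time range. There is a well-posed cluster model on $\mathcal G^C$, whose exogenous variables include independent copies $U(t)$ of $U$ for $t\in\mathbb T_0$, with the following properties.*

1. *It has finitely many variables at each time $t\in\mathbb T$, and lags at most two. In the stationary case, its equations do not depend on $t$ and its noise is i.i.d. over time.*
2. *Almost surely, running its equations without intervention from any time $s$, with arbitrary earlier values, gives the solution at all times $t\ge s+2$.*
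3. *Each cluster $v$ consists of **messages** and **outputs**. The outputs include one **readout** $O_v(t)$ for each $t\in\mathbb T_0$. Each cluster has a set of **regular values**, which has probability one without intervention.*

   *Fix any set of clusters, possibly empty, at regular values with readouts $x(t)$. Then almost surely*
   $$O(t)=V^{x(t)}(U(t))\qquad\text{for all }t\in\mathbb T_0,$$
   *and every output of $v$ at time $t$ is a non-random function of $O_v(t)$.*
4. *Under any such intervention, the messages are jointly independent of $(U(t))_{t\in\mathbb T_0}$. Without intervention, the messages of different clusters are also mutually independent.*

Without intervention, observing an entire cluster therefore amounts to observing the corresponding variable of the loop model, once per time in $\mathbb T_0$, together with private noise. The same $U(t)$ serves all interventions, so the readouts also reproduce the joint counterfactual laws.

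**Corollary 1.** *Every well-posed cluster model on $\mathcal G^C$ is a simple SCM at the cluster level. Conversely, every simple SCM on $\mathcal G^C$ is simulated, in the sense of Theorem 1, by a stationary well-posed cluster model on $\mathcal G^C$.*

### 3.2 Associated cluster model

The construction combines three classical ideas. Messages are hidden by one-time pads (Shannon, 1949). A secret bit is represented by the place of a token next to a decoy (Alpern and Schneider, 1983; Rivest, 1998). The system recovers from any state, as in self-stabilization (Dijkstra, 1974).

Let $\mathbb B=\{0,1\}^{\mathbb N}$, with coordinatewise addition $\oplus$ modulo two and the uniform law. By rearranging coordinates, we identify finite and countable powers of $\mathbb B$ with $\mathbb B$. For a bit $c$, the product $c\cdot k$ is $k$ if $c=1$ and the zero string otherwise.

**Rings.** For each loop $K$ with at least two nodes, fix a closed directed walk
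$$w_0\to w_1\to\dots\to w_{\ell-1}\to w_0$$
that stays in $K$ and visits all of $K$. This is the *ring* of $K$. Its *positions* $i$ are read modulo $\ell$, and position $i$ belongs to cluster $w_i$. Different rings have separate variables, and we omit $K$ from the notation.

At time $t$, position $i$ has three private exogenous variables, all independent and uniform:

- a *key* $k_i(t)\in\mathbb B$;
- a sequence of *tokens* $m_i(t)\in\mathbb B^{\mathbb N}$;
- a sequence of *decoys* $d_i(t)\in\mathbb B^{\mathbb N}$.

Every key $k$ is cut into disjoint *pads* $k[p,j]\in\mathbb B$, for $0\le p\le2n$ and $1\le j<\ell$. Let $\Pi(k,m,d)$ be the sequence of pairs whose $q$-th pair has $m_q$ in place $k_q\in\{0,1\}$ and $d_q$ in the other place.

**Variables.** The messages of position $i$ are ciphertexts $C_i^{p,j}(t)\in\mathbb B$, a sequence of pairs $P_i(t)$, and bits $F_i^j(t)$, for $0\le p\le 2n$ and $1\le j<\ell$.

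The outputs of cluster $v$ are $O_v^1(t),\dots,O_v^{2n}(t)$. Each is a value of node $v$ or a blank. The readout is $O_v(t)=O_v^{2n}(t)$, and $O_v^0(t)$ is blank by convention.

The variables $C^{0,j}$, $P$ and $F$ form the *key layer*, which is present at all $t\in\mathbb T$. The other variables form the *data layer*, which is present at $t\in\mathbb T_0$.

**Equations of the messages.** The *report* $R_v^p(t)\in\mathbb B$ encodes $U_v(t)$ and $(O_u^{p-1}(t))_{u\in\mathrm{Pa}(v)}$ through a fixed Borel injection. Reports and the following quantities are abbreviations. They are not variables of the model.

$$c_i(t)=\mathbf 1\{\text{for all }q,\text{ the $q$-th pair of }P_{i-1}(t)\text{ has }m_{i,q}(t)\text{ in place }k_{i,q}(t)\},\tag{1}$$

$$z_i^{0,1}(t)=(k_i(t),m_i(t)),\qquad z_i^{p,1}(t)=c_i(t)\cdot R^p_{w_i}(t)\quad(p\ge1),\tag{2}$$

$$z_i^{p,j+1}(t)=C_{i-1}^{p,j}(t)\oplus c_i(t-1)\cdot k_i(t-1)[p,j],\tag{3}$$

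$$(\hat k_i(t),\hat m_i(t))=z_i^{0,\ell}(t),\qquad \hat c_i(t)=F_{i-1}^{\ell-1}(t).\tag{4}$$

The structural equations are

$$C_i^{p,j}(t)=z_i^{p,j}(t)\oplus\hat c_i(t-1)\cdot\hat k_i(t-1)[p,j],\tag{5}$$

$$P_i(t)=\Pi(\hat k_i(t),\hat m_i(t),d_i(t)),\tag{6}$$

$$F_i^1(t)=c_i(t),\qquad F_i^{j+1}(t)=F_{i-1}^j(t)\quad(1\le j\le\ell-2).\tag{7}$$

In words, each position sends its new key and tokens around the ring. Every hop is encrypted with the receiver's previous key. The last recipient is the position's predecessor, which shows in (6) that it knows the key without revealing it. If check (1) fails, both ends of that edge skip encryption at the next step.

**Equations of the outputs.** Let $K_v(t)$ be a largest loop containing $v$ whose ring has $c_i(t)=1$ at all positions of $v$. If several qualify, a fixed rule selects one. If none does, set $K_v(t)=\{v\}$.

With $K=K_v(t)$, cluster $v$ collects the reports of the members of $K$. If $K=\{v\}$, it uses its own report. Otherwise, at its first position $i$ on the ring of $K$, it reads $z_i^{p,j}(t)$ as the report of $w_{i-j+1}$, for $1\le j\le\ell$.

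Suppose these strings are valid codes, agree on shared entries, and give no blank for a node of $\mathrm{Pa}(K)$. They then specify the arguments of $g_K$, and $O_v^p(t)$ is the $v$-coordinate of its value. Otherwise $O_v^p(t)$ is blank.

**Regular values.** A value of cluster $v$ is *regular* if, for each $t\in\mathbb T_0$, the outputs $O_v^p(t)$ with $p\ge n$ share one non-blank value, and each earlier output has that value or is blank. The messages may be arbitrary.

### 3.3 Separation and identification

**Theorem 2 (Separation).** *Let $\mathcal X,\mathcal Y,\mathcal Z$ range over pairwise disjoint sets of clusters.*

1. *If $\mathcal X$ and $\mathcal Y$ are σ-separated by $\mathcal Z$ in $\mathcal G^C$, then $\mathcal X^m\perp\!\!\!\perp\mathcal Y^m\mid\mathcal Z^m$ in every well-posed cluster model on $\mathcal G^C$.*
2. *There is a single stationary well-posed cluster model on $\mathcal G^C$ in which no other such independence holds.*

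The first part is the known Markov property of simple SCMs. The second shows that acyclicity, stationarity and finite memory add no independence to it.

Call a cluster model *positive* if the joint law of its clusters and the product of their marginals have the same null sets. Let $\mathcal X$ and $\mathcal Y$ be disjoint nonempty sets of clusters. The effect of $\mathcal X$ on $\mathcal Y$ is *identifiable* if any two positive well-posed cluster models on $\mathcal G^C$, with the same variables and the same observational law, agree on $P(\mathcal Y^m\mid do(x^m))$ for almost every $x^m$.

**Theorem 3 (Identification).** *Let $\mathcal D$ be the set of ancestors of $\mathcal Y$ in $\mathcal G^C\setminus\mathcal X$, including $\mathcal Y$. The effect of $\mathcal X$ on $\mathcal Y$ is identifiable over positive well-posed cluster models if and only if both conditions below hold:*

1. *no component of $\mathcal G^C$ meets both $\mathcal X$ and $\mathcal D$;*
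2. *the ID algorithm succeeds for $(\mathcal X,\mathcal Y)$ in the ADMG $\mathcal G^a$.*

The ID algorithm (Tian and Pearl, 2002; Shpitser and Pearl, 2006) is recalled in Appendix A.4. Both conditions can be checked in polynomial time. Sufficiency is in the spirit of the cyclic ID algorithm of Forré and Mooij (2019). Necessity uses Theorem 1 to produce acyclic counterexamples.

**Example 1 (Adjustment fails).** Let $\mathcal G^C$ have the edges
$$X\leftrightarrow A,\qquad A\rightleftarrows B,\qquad B\leftrightarrow Y,\qquad A\to Y,\qquad X\to Y.$$
Every back-door path from $X^m$ to $Y^m$ that does not re-enter $X^m$ uses a directed edge with its tail in $A^m\cup B^m$. Moreover, $A^m\cup B^m$ contains no descendant of $X^m$. For finite clusters of any size, adjusting for $A$ and $B$ therefore identifies the effect of $X$ on $Y$.

Now attach independent fair bits $U$ and $U'$ to $X\leftrightarrow A$ and $B\leftrightarrow Y$, respectively. Let $E_B$ be a private fair bit and $E_Y$ a private Bernoulli$(0.01)$ bit. Consider a loop model with
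$$V_X=U,\qquad(V_A,V_B)=(U\oplus U',\,E_B),\qquad V_Y=V_A\oplus U'\oplus E_Y.$$
Its one-shot simulation is acyclic, well-posed and positive. Without intervention, $V_Y=V_X\oplus E_Y$. Adjusting for the entire clusters $A$ and $B$ thus predicts that the readout of $Y$ equals the imposed readout of $X$ with probability $0.99$. The true probability is $1/2$, because $X$ has no effect on this readout.

## 4 Binary Variables Suffice

The variables of Section 3.2 carry infinitely many bits. This can be avoided by letting the number of variables per time step grow towards the past.

**Theorem 4 (Binary simulation).** *Take a loop model whose node values and exogenous variables range over finite sets, and let $\varepsilon>0$. There is a well-posed one-shot cluster model on $\mathcal G^C$ with finitely many micro-variables at each time, all of them binary, with the following properties. The outputs are encoded as finite bit strings.*

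1. *Without intervention, properties 3 and 4 of Theorem 1 hold exactly.*
2. *Under every intervention at regular values, $O(0)=V^{x(0)}(U(0))$ with probability at least $1-\varepsilon$.*

*Consequently, Theorem 2 without the word "stationary", and Theorem 3, remain true for cluster models with binary micro-variables.*

## 5 Discussion

**Why the reduction to three variables does not extend.** Keep only a finite window of times starting at $s$, and replace earlier messages by zeros. The clusters are then finite, so the calculus of Yvernes et al. (2025) applies. This finite model agrees with the model of Theorem 1 from time $s+2$ onwards. However, its first keys travel unencrypted, and conditioning on them reveals all later keys.

Some such leak is unavoidable, since parties with independent noise cannot create a secret by a finite public discussion (Maurer, 1993). The infinite model has no first step at which to leak. The underlying discontinuity of conditioning is classical (von Weizsäcker, 1983). Theorem 1 shows that it can imitate arbitrary feedback, even in a model that forgets its initial state in two steps.

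**On dependence inside clusters.** The simulation reuses private noise within a cluster, which corresponds to a bidirected self-loop. The failure of d-separation does not depend on this. On $X\to A\rightleftarrows B\leftarrow Y$, simulate $V_A=V_X\oplus V_Y$ for independent fair bits $V_X$ and $V_Y$, with $V_B$ constant. Turn the exogenous variables of $X$ and $A$ into parentless members of $X$, and those of $Y$ and $B$ into parentless members of $Y$. The resulting model has no bidirected edge, and its solution without intervention is almost surely unique. Yet $X^m$ and $Y^m$ are dependent given $A^m$ and $B^m$.

**Scope.** The constructed models are worst cases, as in other completeness proofs. In the stationary construction, the mechanisms are discontinuous. Additional regularity can restore stronger Markov properties, as in the works cited in Section 1. Theorem 3 concerns clusters that may be infinite, and it does not settle global completeness for prescribed finite sizes.

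## 6 Conclusion

Once clusters may be countably infinite, well-posed acyclic models simulate all simple cyclic models up to independent noise. For this class, σ-separation gives exactly the valid independencies, and Theorem 3 gives exactly the effects that are identifiable under positivity. Using d-separation on a cyclic C-DAG therefore requires, in general, an assumption beyond acyclicity and unique solvability, such as finiteness of the clusters.

It remains to determine which cyclic models admit a stationary simulation with smooth, finite-dimensional mechanisms.

## A Technical Appendices

### A.1 Basic Properties of the Associated Cluster Model

Order the variables by time. Within a time step, start with
$$C^{0,1},\dots,C^{0,\ell-1},\;P,\;F^1,\dots,F^{\ell-1}$$
for all rings. Then, for $p=1,\dots,2n$, take $C^{p,1},\dots,C^{p,\ell-1}$ for all rings, followed by the outputs $O^p$.

After substituting (1)–(4), every equation uses finitely many earlier variables, with lags at most two. A message at position $i$ uses only messages at position $i-1$, outputs of parents of $w_i$, and exogenous variables attached to $w_i$. Likewise, an output of $v$ uses only variables of parents of $v$ and exogenous variables attached to $v$. Decoding is measurable, because a Borel injection between standard Borel spaces has a Borel image and a Borel inverse. The construction is therefore a cluster model on $\mathcal G^C$, and it has property 1 of Theorem 1.

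Under an intervention on $\mathcal I$, call the ring of $K$ *intact* if $K\cap\mathcal I=\emptyset$, and *broken* otherwise. A ring has a *collision* at time $t$ if $d_{i,q}(t)=m_{i+1,q}(t)$ for some $i$ and $q$. Almost surely, no collision ever occurs. The *steady state* of a ring is given by

$$\begin{gathered}P_i(t)=\Pi(k_{i+1}(t),m_{i+1}(t),d_i(t)),\qquad F_i^j(t)=1,\\ C_i^{p,j}(t)=z_{i-j+1}^{p,1}(t)\oplus k_{i+1}(t-1)[p,j].\end{gathered}\tag{8}$$

**Lemma 1 (Recovery).** *Suppose that the equations of a ring hold at all times $t\ge s$, with arbitrary earlier values, and that there is no collision at time $s$. Then for $t\ge s+1$,*
$$z_i^{p,j}(t)=z_{i-j+1}^{p,1}(t)\quad(1\le j\le\ell),\qquad c_i(t)=1.\tag{9}$$
*Moreover, (8) holds for $t\ge s+2$.*

*Proof.* For $t\ge s$, equation (7) gives $F_i^j(t)=c_{i-j+1}(t)$, so $\hat c_i(t)=c_{i+1}(t)$. Call the ring *synchronized* at $t$ if
$$\hat c_i(t)\cdot\hat k_i(t)=c_{i+1}(t)\cdot k_{i+1}(t)\qquad\text{for all }i.$$

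We first show that it is synchronized at $s$. If $c_{i+1}(s)=0$, both sides vanish. Suppose $c_{i+1}(s)=1$, and fix $q$. The $q$-th pair of $P_i(s)$ has $m_{i+1,q}(s)$ in place $k_{i+1,q}(s)$. By (6), it has $d_{i,q}(s)$ in place $1-\hat k_{i,q}(s)$. These two strings differ, so the two places differ. Hence $\hat k_{i,q}(s)=k_{i+1,q}(s)$.

Now suppose the ring is synchronized at some $t-1\ge s$. The pads in (5) and (3) cancel, which gives $z_{i+1}^{p,j+1}(t)=z_i^{p,j}(t)$. This proves the first identity of (9).

Taking $p=0$ and $j=\ell$ gives $\hat k_i(t)=k_{i+1}(t)$ and $\hat m_i(t)=m_{i+1}(t)$. Thus $P_i(t)$ is as in (8), all checks and all bits $F_i^j(t)$ equal one, and the ring is synchronized at $t$. By induction, these conclusions hold for all $t\ge s+1$. For $t\ge s+2$, substituting them at times $t$ and $t-1$ into (5) gives the rest of (8). ∎

**Lemma 2 (Well-posedness).** *The associated cluster model is well-posed.*

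*Proof.* Fix noise values without collisions, a set $\mathcal I$ of clusters, and arbitrary values for $\mathcal I$. The key-layer equations at position $i$ use only the noise of position $i$ and the key layer of position $i-1$.

In a broken ring, all variables of some position are fixed. Going once around the ring from that position determines its key layer uniquely.

In an intact ring, direct substitution shows that (8) with $p=0$ solves the key-layer equations. Every solution has this key layer, by Lemma 1 with $s$ arbitrarily far in the past.

Given the key layers, the data layer at each time is determined by a finite recursion in the order fixed above. The resulting solution is measurable. It uses only the noise attached to the clusters outside $\mathcal I$ and the values of their parents in $\mathcal I$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Property 1 and well-posedness are established above. For property 2, apply Lemma 1 to every ring. At each time $t\ge s+2$, the key layer, the checks and the pads in use coincide with those of the solution. The finite recursion for the data layer then gives the same values as well.

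For the remaining properties, fix an intervention on $\mathcal I$ at regular values with readouts $x(t)$.

**Lemma 3 (Detecting interventions).** *Almost surely, at every position outside $\mathcal I$ and at every time, $c_i(t)=1$ if and only if the ring is intact. Consequently, for $v\notin\mathcal I$, the loop $K_v(t)$ is the component of $v$ in $\mathcal G^C\setminus\mathcal I$.*

*Proof.* Lemma 1 covers intact rings. In a broken ring, let $i_0$ be the nearest position before $i$ that belongs to $\mathcal I$. Then $P_{i-1}(t)$ depends only on the imposed values and on the noise of the positions strictly between $i_0$ and $i$. It is therefore independent of $(k_i(t),m_i(t))$.

Given $P_{i-1}(t)$ and $k_i(t)$, check (1) requires the uniform token $m_{i,1}(t)$ to take one specified value. This has probability zero, and there are countably many checks.

Finally, the component of $v$ in $\mathcal G^C\setminus\mathcal I$ is the unique largest loop that contains $v$ and avoids $\mathcal I$. ∎

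*Proof of property 3.* Work on the event of Lemma 3 and fix $t\in\mathbb T_0$. Let $K_1,\dots,K_r$ be the components of $\mathcal G^C\setminus\mathcal I$ in topological order, and write $V=V^{x(t)}(U(t))$. By (9), every member of $K_a$ receives the true reports of all members of $K_a$.

We show by induction on $a$ that, for $v\in K_a$:

- each $O_v^p(t)$ is blank or equal to $V_v$;
- the set of blank outputs is non-random;
- $O_v^p(t)=V_v$ for $p\ge n+a$.

Each node of $\mathrm{Pa}(K_a)$ lies in $\mathcal I$ or in an earlier component. By regularity or by the induction hypothesis, its outputs are blank or correct, their blanks are non-random, and they are correct from index $n+a-1$ onwards. The output $O_v^p(t)$ is blank exactly when one of these parents is blank at index $p-1$. Otherwise it is the $v$-coordinate of $g_{K_a}(V_{\mathrm{Pa}(K_a)},U_{K_a}(t))$, which is $V_v$. This completes the induction.

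Since $r\le n$, the readouts are correct. If $\mathcal I$ is empty, the same induction gives $O_v^p(t)=V_v$ for $p\ge a$. Every cluster then almost surely takes a regular value. ∎

*Proof of property 4.* Condition on $(U(t))_{t\in\mathbb T_0}$. By property 3, all reports are then almost surely constant.

In a broken ring, Lemma 3 and (2) show that the inputs $z_i^{p,1}$ with $p\ge1$ vanish at all positions outside $\mathcal I$. Its messages are thus almost surely functions of its own noise and the imposed values alone.

In an intact ring, the messages are given by (8). For fixed $k$, the map $(m,d)\mapsto\Pi(k,m,d)$ only permutes coordinates. Hence the variables $P_i(t)$ and $k_i(t)$, over all $i$ and $t$, are independent and uniform. Moreover, $m_i(t)$ is a function of $k_i(t)$ and $P_{i-1}(t)$.

Condition also on all the $P_i(t)$. Write $k(t)$ and $C(t)$ for the tuples of all keys and all ciphertexts of the ring at time $t$. By (8), each entry of $C(t)$ is a function of $k(t)$ plus a pad from $k(t-1)$, and distinct entries use disjoint pads. Therefore $C(t)$ is uniform given $(k(t'))_{t'\ge t}$. These keys determine all later ciphertexts, so $C(t)$ is uniform given $(C(t'))_{t'>t}$. It follows that the ciphertexts in any finite window are independent and uniform, and hence so are all the ciphertexts.

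Thus, given $(U(t))_t$, the messages $P$ and $C$ of an intact ring are mutually independent and uniform, and its messages $F$ are constant. Different rings are conditionally independent, because they use disjoint noise. None of these conditional laws depends on $(U(t))_t$, which proves the first claim. Without intervention all rings are intact, which proves the second. ∎

The first assertion of Corollary 1 restates Definition 1. For the second, apply Theorem 1 to the loop model formed by the solution maps of the SCM.

### A.3 Proof of Theorem 2

Call an SCM on an ADMG *pairwise* if each exogenous variable is attached to one node or to the two ends of one bidirected edge. On an ADMG, we take $f_v$ not to depend on $x_v$.

**Lemma 4 (Acyclification).**

1. *For every loop model on $\mathcal G^C$, the maps $g_K$ of the components of $\mathcal G^C$ form an SCM on $\mathcal G^a$ with the same observational law.*
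2. *Every pairwise SCM on $\mathcal G^a$ arises in this way from a loop model with the same value spaces and exogenous variables.*
3. *Under condition 1 of Theorem 3, a loop model and its SCM on $\mathcal G^a$ give the same effect of $\mathcal X$ on $\mathcal Y$.*

*Proof.* For the first claim, give $v$ the $v$-coordinate of $g_{\mathrm{Sc}(v)}$ as its equation. Its endogenous arguments are parents of $v$ in $\mathcal G^a$. Two such equations share an exogenous variable only if their components are equal or joined by a bidirected edge.

For the second claim, keep each private exogenous variable at its node. Consider the variable of an edge $u\leftrightarrow v$ of $\mathcal G^a$. If $\mathrm{Sc}(u)=\mathrm{Sc}(v)$, attach it to $u$. Otherwise, attach it to the ends of a bidirected edge of $\mathcal G^C$ that joins the two components. The equations of the nodes of a component $K$ now define a map $g_K(x_{\mathrm{Pa}(K)},U_K)$. Take constant maps for all other loops.

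For the third claim, a component of $\mathcal G^C$ that meets $\mathcal D$ avoids $\mathcal X$, so it is contained in $\mathcal D$. Thus $\mathcal D$ is a union of components of $\mathcal G^C$, each of which is also a component of $\mathcal G^C\setminus\mathcal X$. Also $\mathrm{Pa}(\mathcal D)\subseteq\mathcal X$. Under an intervention on $\mathcal X$, both models therefore compute $\mathcal D$ by the same maps. ∎

*Proof of Theorem 2.* A well-posed cluster model is a simple SCM at the cluster level. By Lemma 4, its clusters have the law of an SCM on the ADMG $\mathcal G^a$. Soundness of d-separation in ADMGs gives the first part.

For the second part, replace each bidirected edge of $\mathcal G^a$ by a latent common parent. Every finite DAG carries a distribution on binary variables whose conditional independencies are exactly its d-separations (Meek, 1995). Represent each conditional probability table by a random function of the parents. This gives a finite-valued pairwise SCM whose independencies are exactly the d-separations of $\mathcal G^a$.

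Turn it into a loop model by Lemma 4, and take its stationary simulation. By properties 3 and 4, each cluster consists of its readout sequence, functions of that sequence, and independent private noise. The readout vectors are i.i.d. copies of $V$. Hence $\mathcal X^m\perp\!\!\!\perp\mathcal Y^m\mid\mathcal Z^m$ if and only if $V_{\mathcal X}\perp\!\!\!\perp V_{\mathcal Y}\mid V_{\mathcal Z}$. This holds exactly for the σ-separations of $\mathcal G^C$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal H$ be an ADMG and let $\mathcal D'$ be the set of ancestors of $\mathcal Y$ in $\mathcal H\setminus\mathcal X$. We use two known facts about the ID algorithm (Shpitser and Pearl, 2006; Huang and Valtorta, 2006; see also Kivva et al., 2022, for positivity).

- **(ID1)** If it succeeds, each district of $\mathcal H[\mathcal D']$ is obtained from the full node set by repeatedly passing to an ancestral subset or to a district of the current induced subgraph.
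- **(ID2)** If it fails, there are two finite-valued pairwise SCMs on $\mathcal H$ with the same strictly positive observational law and different values of $P(y\mid do(x))$ for some $x$ and $y$.

Infinite clusters have uncountably many values, so we verify soundness in the form that we need.

**Lemma 5.** *Consider an SCM on $\mathcal H$ whose law $P$ is equivalent to the product $\mu=\bigotimes_v\mu_v$ of its marginals. If the ID algorithm succeeds, then $P$ determines $P(\mathcal Y\mid do(x))$ for almost every $x$.*

*Proof.* For a set $S$ of nodes, let $Q_S$ be the joint law when each variable $v\notin S$ is replaced by an independent draw from $\mu_v$. Call $S$ *good* if $Q_S$ is equivalent to $\mu$ and is determined by $P$ and $\mathcal H$. The full node set is good.

Let $A$ be ancestral in $\mathcal H[S]$. Then $Q_A$ is obtained from $Q_S$ by replacing the coordinates in $S\setminus A$ with independent draws. So $A$ is good whenever $S$ is.

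Next we show that $S$ is good if and only if all districts of $\mathcal H[S]$ are good. These districts use disjoint sets of exogenous variables. Fix a topological order. For each district $T$, define a kernel $\nu_T$ for $U_T$, given the values of the nodes processed so far, as follows.

- Initially, $\nu_T$ is the law of $U_T$.
- At a node outside $T$, it is unchanged.
- At $v\in T$, let $\kappa_v(\cdot\mid x_{<v})$ be the image of $\nu_T$ under $f_v(x_{\mathrm{Pa}(v)},\cdot)$. Then replace $\nu_T$ by its regular conditional law given $f_v=x_v$, chosen jointly measurable in $x_{\le v}$.

By induction along the order, under $Q_S$ the tuples $U_T$ are conditionally independent given the processed nodes, with laws $\nu_T$. Indeed, each new node is either an independent draw or a function of the processed nodes and of a single $U_T$. The same induction applies to $U_T$ under $Q_T$. Hence, for $v\in T$, the kernel $\kappa_v$ is a conditional law of $v$ given its predecessors under both $Q_S$ and $Q_T$. A replaced node has conditional law $\mu_v$.

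A law built from successive kernels is equivalent to $\mu$ exactly when each kernel is equivalent to its $\mu_v$ for $\mu$-almost every argument. In that case, the law determines the kernels $\mu$-almost everywhere and is determined by them. The claimed equivalence follows.

By (ID1), all districts of $\mathcal H[\mathcal D']$ are good, so $\mathcal D'$ is good. Since $\mathrm{Pa}(\mathcal D')\subseteq\mathcal X$, the effect is a version of the conditional law of $\mathcal Y$ given $\mathcal X$ under $Q_{\mathcal D'}$. ∎

*Proof of Theorem 3.* If both conditions hold, Lemmas 4 and 5 show that the effect is identifiable.

For the converse, it suffices to find two finite-valued loop models with the same strictly positive observational law and different effects at some value $x$. Indeed, by properties 3 and 4, their one-shot simulations are positive. They also have the same observational law, since the pattern of blanks and the law of the messages depend only on the graph and the chosen rings. Their effects differ at every regular value of $\mathcal X^m$ with readout $x$, and these values have positive probability.

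Suppose condition 1 holds and condition 2 fails. Then (ID2) and Lemma 4 provide the two loop models.

Suppose condition 1 fails. Choose $a\in\mathcal D$ whose component in $\mathcal G^C$ meets $\mathcal X$. A directed path from $a$ to some $y\in\mathcal Y$ in $\mathcal G^C\setminus\mathcal X$ passes through distinct components $K_1,\dots,K_r$ of that graph. For $h<r$, choose $a_h\in K_h\cap\mathrm{Pa}(K_{h+1})$. Give each node $v$ a private Bernoulli$(1/4)$ bit $E_v$. For $\theta\in\{0,1\}$, define a binary loop model as follows:

- $g_{K_1}$ sets every node of $K_1$ to $\theta$;
- $g_{K_{h+1}}$ sets each $v\in K_{h+1}$ to $x_{a_h}\oplus E_v$;
- every other $g_K$ sets each $v\in K$ to $E_v$.

The loop $K_1$ is not a component of $\mathcal G^C$, so it is not used without intervention. The observational law therefore does not depend on $\theta$, and the bits $E_v$ make it strictly positive. Under any intervention on $\mathcal X$, the probabilities of $V_y=1$ in the two models differ by $2^{-(r-1)}$. ∎

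### A.5 Proof of Theorem 4

We use the one-shot construction with finite strings. Reports take finitely many values, so they can be encoded with a common length $\lambda$.

On a ring of length $\ell$, a key at time $t$ has $L_t$ bits. Each position has $L_t$ tokens and $L_t$ decoys, of $b_t$ bits each. Set $L_0=1$. For $t=0,-1,-2,\dots$, choose $b_t$ and then $L_{t-1}$ so that
$$\ell\,L_t\,2^{-b_t}\le\tfrac12,\qquad L_{t-1}=(\ell-1)\bigl(L_t(1+b_t)+2n\lambda\bigr).$$
A key at time $t-1$ then splits into pads of length $L_t(1+b_t)$ for $p=0$ and of length $\lambda$ for $p\ge1$. These are the lengths required by (1)–(7).

Encode the outputs by bit strings, reading unused codewords as blanks. Regard every bit of a message or output as a micro-variable. Each time step then contains finitely many binary variables.

*Well-posedness.* For a given ring, collisions at different times are independent events of probability at most $1/2$. Almost surely, every ring therefore has collision-free times arbitrarily far in the past. Lemma 1 needs the absence of a collision only at time $s$, and (8) solves the key-layer equations for all noise values. The proof of Lemma 2 thus applies.

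*No intervention.* All rings are intact and in their steady state. The proofs of properties 3 and 4 apply without change to finite uniform strings.

*Interventions.* The argument of Lemma 3 shows that a position outside $\mathcal I$ in a broken ring has $c_i(0)=1$ with probability $2^{-b_0}$. Choose $b_0$ so large that the sum of these probabilities over all positions of all rings is at most $\varepsilon$. With probability at least $1-\varepsilon$, every cluster outside $\mathcal I$ then selects its component in $\mathcal G^C\setminus\mathcal I$. On that event, the proof of property 3 gives the correct readouts.

*The two criteria.* Their soundness directions apply to any subclass of the cluster models considered there. The loop model in the proof of Theorem 2 is finite-valued, and its binary simulation is exact without intervention. This gives the completeness of σ-separation.

The two loop models in the proof of Theorem 3 are also finite-valued. Suppose their effects differ by $\delta>0$ on some event. Simulate both with the same string lengths and with $\varepsilon<\delta/2$. The simulations have the same positive observational law. Their effects differ by at least $\delta-2\varepsilon>0$ on a set of intervention values of positive probability. ∎
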